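# SPLINE REGRESSION WITH CATEGORICAL PREDICTORS WHEN THE BASIS IS AS LARGE AS THE CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical kernel weights were added to regression splines to avoid the cost of sample splitting. We study both estimators when the cell size and the spline dimension are of the same order and the errors are sub-Gaussian. If each categorical predictor has more levels than any power of $\log n$, we obtain the exact asymptotic integrated squared error of the kernel-weighted estimator. Leave-one-out cross-validation, over all nonzero bandwidths and the knot vectors of this regime, attains the smallest such error. With one categorical predictor, a uniform design, normal errors and many more cells than basis functions, the cross-validated estimator is asymptotically minimax, constant included, over splines with bounded between-cell covariance. The error of sample splitting diverges. With one continuous predictor, a uniform design, many more than $\log n$ knots and $\tau$ observations per cell and knot interval, we find its exact polynomial growth exponent for every spline order $m\ge2$. The exponent depends on $\tau$ only through $\tau e^{-\tau}$ and peaks at $\tau=1$. For linear splines it is $2/\alpha-1$, where $\sin(\pi\alpha)/(\pi\alpha)=\tau e^{-\tau}$.

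*Key words and phrases.* B-spline, categorical kernel, cross-validation, proportional asymptotics.

## 1. BACKGROUND

Ma, Racine & Yang (2012) fit a tensor-product spline in each cell defined by the categorical predictors, and let the observations of other cells enter with weights of the kind introduced by Aitchison & Aitken (1976). In their simulations the mean square error falls to as little as 6% of that of the frequency (sample-splitting) estimator. Their theorems cannot explain this gain. They assume that each cell is much larger than the basis and that the bandwidths vanish quickly, so the two estimators agree to first order. In the simulations, by contrast, the median selected bases have 42 to 80 elements and the average cell holds 31 to 250 observations.

Later theory does not cover this situation. Work on cross-validated categorical smoothing, such as Hall, Li & Racine (2007) and Ma & Racine (2013), lets the local sample size diverge. So does the general theory of spline least squares; see Huang (2003), Belloni, Chernozhukov, Chetverikov & Kato (2015) and Cattaneo, Farrell & Feng (2020). For ridge regression with as many regressors as observations, there are results on minimaxity (Dicker (2016)), exact risk (Dobriban & Wager (2018)) and cross-validation (Hastie, Montanari, Rosset & Tibshirani (2022)), and Bellec (2026) treats general convex penalties. These assume regressors that are Gaussian or are linear transforms of independent variables. A B-spline design has boundedly many nonzero entries in each row, and we show that it behaves differently.

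This paper develops the theory for cells and bases of comparable size. It determines what the kernel weights achieve, whether cross-validation finds the right weights, whether another estimator could do better, and how much is lost by splitting.

Several ideas are borrowed. The reading of categorical kernels as Bayesian shrinkage is due to Kiefer & Racine (2009), and Chen, Owen & Shi (2015) shrink a small regression toward a large one in a related way. Seifert & Gasser (1996) showed that local polynomial fits can have infinite variance and proposed ridging. The decay of inverses of band matrices follows Demko, Moss & Smith (1984). Our equation for the growth exponent is of the type found by Kesten (1973), and fractional moments of inverses are a device of Aizenman & Molchanov (1993).

Section 2 gives the exact risk, Section 3 treats cross-validation and minimaxity, and Section 4 treats the frequency estimator. Section 5 concludes. All proofs are in the appendix.

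## 2. METHODS AND MAIN RESULTS

We observe $n$ independent copies of $(Y,X,Z)$, where
$$Y=g(X,Z)+\sigma(X,Z)\varepsilon,\qquad X\in[0,1]^q,\qquad Z\in\mathcal D=\prod_{s=1}^r\{0,\dots,c_s-1\}.$$
The joint density of $(X,Z)$ is $f$, and $\|\cdot\|$ applied to a function is the $L_2(f)$ norm. The distribution and the $c_s$ may depend on $n$. The integers $q$ and $r$ and the spline order $m\ge2$ are fixed.

Divide the $l$th axis into $N_l$ equal intervals. This gives $K=\prod_lN_l$ *boxes*; a *cell* is a value of $z$. The space $\mathcal G_N$ of tensor-product splines of order $m$ has dimension between $K$ and $m^qK$. For $\lambda\in[0,1]^r$, the estimator is
$$\hat g(\cdot,z)=\arg\min_{\phi\in\mathcal G_N}\sum_{i=1}^n\{Y_i-\phi(X_i)\}^2L(Z_i,z,\lambda),\qquad L(z',z,\lambda)=\prod_{s=1}^r\lambda_s^{1(z_s'\ne z_s)}.\tag{1}$$
The choice $\lambda=0$ gives the frequency estimator, for which the minimizer need not be unique. The choice $\lambda=(1,\dots,1)$ pools all cells. With $\hat g_{-i}$ the fit that omits observation $i$, write
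$$\mathrm{ISE}(N,\lambda)=\|\hat g-g\|^2,\qquad \mathrm{CV}(N,\lambda)=n^{-1}\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i,Z_i)\}^2 .$$

Let $\tau(x,z)=nf(x,z)/K$ be the local expected number of observations per cell and box. Let $\mathcal N_n$ be the set of knot vectors under consideration. The constants below do not depend on $n$.

- **(A1)** $0<\tau_-\le\tau(x,z)\le\tau_+<\infty$ for all $x$, $z$ and $N\in\mathcal N_n$.
- **(A2)** $c_*=\min_sc_s$ grows faster than every power of $\log n$.
- **(A3)** Given $(X,Z)$, the error $\varepsilon$ has mean zero, variance one and $E\exp(\varepsilon^2/C)\le2$. Also $0<\sigma_-\le\sigma\le\sigma_+$, $Eg^2\le C$ and $\sup|g|\le\log n$.
- **(A4)** $\mathcal N_n=\{N\}$ with $\min_lN_l\to\infty$, and $g(x,z)=g_0(x)+u(x,z)$ with $g_0\in\mathcal G_N$. The functions $u$, $\tau$ and $\sigma$ are uniformly bounded and uniformly Lipschitz in $x$.

Assumption (A1) allows a cell to have fewer observations than coefficients. It also allows bounded $K$ with cells of bounded size, as in a short panel. The distribution of $X$ may vary between cells, and (A3) asks for no smoothness. Assumption (A4) is used only in Theorem 2 and Corollary 1. It describes a common component that may need all the knots, together with smooth cell effects.

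For $\lambda\ne0$, the total weight given to other cells is
$$\kappa=\kappa(\lambda)=\sum_{z'\ne z}L(z',z,\lambda)=\prod_{s=1}^r\{1+(c_s-1)\lambda_s\}-1 .$$
Define
$$\rho_\lambda(x,z)=\sum_{z'\neq z}L(z',z,\lambda)\tau(x,z'),\qquad \bar g_\lambda(x,z)=\frac{\sum_{z'\ne z}L(z',z,\lambda)\tau(x,z')g(x,z')}{\rho_\lambda(x,z)} .$$
Consider the ridge fit that uses the data of one cell only,
$$\tilde g(\cdot,z)=\arg\min_{\phi\in\mathcal G_N}\sum_{i:Z_i=z}\{Y_i-\phi(X_i)\}^2+K\int\rho_\lambda(x,z)\{\phi(x)-\bar g_\lambda(x,z)\}^2dx,\tag{2}$$
and let $\mathcal R_n(N,\lambda)=E\|\tilde g-g\|^2$.

**THEOREM 1.** *Under (A1)–(A3), for each fixed $\kappa_0>0$,*
$$\sup_{N\in\mathcal N_n,\ \kappa(\lambda)\ge\kappa_0}\Big\{|\mathrm{ISE}-\mathcal R_n|+|\mathrm{CV}-E\sigma^2-\mathcal R_n|\Big\}=o_p(1).$$

To evaluate $\mathcal R_n$, take a Poisson process $\Pi$ of constant intensity $\tau$ on $[0,R]^q$, with $R$ an integer. On the splines with integer knots, define the operator $\mathbf G$ by $\int\phi\,\mathbf G\psi=\sum_{t\in\Pi}\phi(t)\psi(t)$. For $\rho>0$, with limits taken as $R\to\infty$, put
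$$\begin{aligned}b(\tau,\rho)&=\lim R^{-q}E\int\{\rho(\mathbf G+\rho)^{-1}1\}^2,\\ v(\tau,\rho)&=\lim R^{-q}E\operatorname{tr}\mathbf G(\mathbf G+\rho)^{-2},\\ \mu(\tau,\rho)&=\lim R^{-q}E\operatorname{tr}(\mathbf G+\rho)^{-1}.\end{aligned}\tag{3}$$
These three functions are determined by $m$ and $q$.

**THEOREM 2.** *The limits (3) exist and satisfy*
$$1-\frac{2\tau}\rho\le b\le1-\frac{2\tau}\rho+\frac{3(\tau^2+\tau)}{\rho^2},\qquad 0\le v\le\frac\tau{\rho^2}.\tag{4}$$
*Under (A1)–(A4), uniformly over $\kappa(\lambda)\ge\kappa_0$,*
$$\mathcal R_n(N,\lambda)=E\big[(g-\bar g_\lambda)^2\,b(\tau,\rho_\lambda)+\sigma^2\,v(\tau,\rho_\lambda)\big]+o(1),$$
*where $g,\bar g_\lambda,\sigma,\tau,\rho_\lambda$ are evaluated at $(X,Z)$.*

*Comments:* the other cells supply a target $\bar g_\lambda$ and also a ridge penalty $\rho_\lambda$. Large-cell theory replaces $\mathbf G$ by its mean $\tau I$, which gives $b=\rho^2/(\tau+\rho)^2$ and $v=\tau/(\tau+\rho)^2$. It therefore predicts a bounded error as $\lambda\to0$. The next section shows that this prediction fails for every $\tau$.

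## 3. CROSS-VALIDATED CHOICE OF $N$ AND $\lambda$

Let $(\hat N,\hat\lambda)$ minimize CV over $\mathcal N_n\times([0,1]^r\setminus\{0\})$. We use no trimming and impose no lower bound on the bandwidths.

**THEOREM 3.** *Under (A1)–(A3) there is $\kappa_0>0$ such that, with probability tending to one, a minimizer exists and every minimizer has $\kappa(\hat\lambda)>\kappa_0$. Moreover,*
$$\mathrm{ISE}(\hat N,\hat\lambda)=\inf_{\mathcal N_n\times[0,1]^r}\mathrm{ISE}+o_p(1)=\min_{N\in\mathcal N_n,\ \kappa(\lambda)\ge\kappa_0}\mathcal R_n+o_p(1),$$
*and the last minimum is bounded. In contrast, $\min_{N\in\mathcal N_n}\mathrm{ISE}(N,0)\to\infty$ in probability for every version of the frequency estimator.*

The selected estimator also improves on pooling, even if the cells have only a small fraction of an observation per coefficient.

**COROLLARY 1.** *Assume (A1)–(A4), $r=1$ and $\liminf E\{g(X,Z)-E(Y|X)\}^2>0$. There is $\delta>0$ such that, with probability tending to one, $\delta\le c_1\hat\lambda\le1/\delta$ and $\mathrm{ISE}(N,\hat\lambda)\le\mathrm{ISE}(N,1)-\delta$.*

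We next compare it with all other estimators. Let $r=1$, $g_z=g(\cdot,z)$ and $g_\bullet=c_1^{-1}\sum_zg_z$. For fixed $\Delta>0$, let $\mathcal F(\Delta)$ consist of the $g$ with all $g_z\in\mathcal G_N$, $\sup|g|\le\log n$, $\int g_\bullet^2\le1$ and
$$c_1^{-1}\sum_z\Big\{\int(g_z-g_\bullet)\phi\Big\}^2\le\frac{\Delta^2}K\int\phi^2\qquad\text{for all }\phi\in\mathcal G_N .$$
Thus the between-cell variance is at most $\Delta^2/K$ in every direction. Define $\mathbf G_z$ on $\mathcal G_N$ by $K\int\phi\,\mathbf G_z\psi=\sum_{Z_i=z}\phi(X_i)\psi(X_i)$, and let
$$\mathcal M_n(\Delta)=\sigma^2K^{-1}E\operatorname{tr}(\mathbf G_0+\sigma^2/\Delta^2)^{-1}.$$

**THEOREM 4.** *Let $r=1$, let $f$ be constant, and let the errors be $N(0,\sigma^2)$ with fixed $\sigma>0$, independent of $(X,Z)$. Suppose that $\mathcal N_n=\{N\}$ satisfies (A1) and $c_1/K\to\infty$. For every $\epsilon>0$:*

1. $\sup_{g\in\mathcal F(\Delta)}P\{\mathrm{ISE}(N,\hat\lambda)>\mathcal M_n(\Delta)+\epsilon\}\to0$.
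2. $\inf_{\check g}\sup_{g\in\mathcal F(\Delta)}P\{\|\check g-g\|^2>\mathcal M_n(\Delta)-\epsilon\}\to1$, *where the infimum is over all estimators.*
3. *If $K\to\infty$ and each $\check g(\cdot,z)$ may use only the data of cell $z$, then part 2 holds with $\mathcal M_n(\Delta)+\delta$ in place of $\mathcal M_n(\Delta)-\epsilon$, for some fixed $\delta>0$.*

*The value $\mathcal M_n(\Delta)$ is bounded away from zero. It equals $\sigma^2\mu(\tau,\sigma^2/\Delta^2)+o(1)$ if $\min_lN_l\to\infty$.*

*Comments:* cross-validation attains the minimax constant without knowing $\Delta$ or $\sigma$. By part 3, no truncation or penalty applied cell by cell can close the gap.

## 4. COMPARISON WITH THE FREQUENCY ESTIMATOR

We now find how fast the error of sample splitting diverges when $q=1$. Let $B^*$ be the cardinal B-spline of order $m$, which is positive exactly on $(0,m)$. For $t_0<\dots<t_{\ell-1}$, the interpolation matrix $M(t)=\{B^*(t_i-j)\}_{0\le i,j<\ell}$ is invertible exactly on the set $T_\ell$ where $i<t_i<i+m$ for all $i$. Using the spectral norm, define
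$$I_\ell(\alpha)=\int_{T_\ell}\|M(t)^{-1}\|^\alpha dt,\qquad\Psi_m(\alpha)=\limsup_{\ell\to\infty}\ell^{-1}\log I_\ell(\alpha).$$

**THEOREM 5.** *For each $\tau>0$, the equation $\Psi_m(\alpha)=\tau-\log\tau$ has a unique root $\alpha_m(\tau)$ in $(0,1/(m-1))$. The root is a strictly decreasing function of $\tau e^{-\tau}$, and $\alpha_2(\tau)$ solves*
$$\frac{\sin\pi\alpha}{\pi\alpha}=\tau e^{-\tau}.$$
*Assume (A3), $q=1$, constant $f$, $N/\log n\to\infty$ and $n/(N|\mathcal D|)\to\tau$. The number of cells is otherwise arbitrary and may be one.*

1. *If $a>2/\alpha_m(\tau)-1$, the frequency estimator with minimum-norm B-spline coefficients has $\mathrm{ISE}=O_p(n^a)$.*
2. *If $a<2/\alpha_m(\tau)-1$, no version of the frequency estimator has $\mathrm{ISE}=O_p(n^a)$.*

*Comments:* for Gaussian regressors, minimum-norm least squares has bounded risk unless $\tau=1$ (Hastie et al. (2022)). For splines the error diverges at every $\tau$, and the peak at $\tau=1$ appears in the exponent. The peak value is about $1.86$ for linear splines, and the exponent always exceeds $5$ for cubic splines. Each $\tau>1$ shares its exponent with one $\tau<1$; for instance, $\tau=2$ is paired with $\tau\approx0.41$ at every order $m$.

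The proof explains this symmetry. The dominant errors come from long stretches with one observation per coefficient. A stretch of length $\ell$ has probability proportional to $(\tau e^{-\tau})^\ell$, and the fit interpolates along it with exponentially amplified noise.

## 5. CONCLUDING REMARKS

When cells and basis are of comparable size and the predictors have many levels, the advantage of kernel weighting over sample splitting is unbounded. Ordinary cross-validation finds the best weights, and in the setting of Theorem 4 no estimator has a smaller worst-case error.

Some questions remain. Theorems 1–4 require every predictor to have many levels and confine the knot search to (A1). Their remainders are additive, so they are most informative when the risk does not vanish. Theorem 5 treats one continuous predictor, does not give constants, and proves its lower bound along a subsequence of sample sizes.

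## APPENDIX A.

The letters $c,C$ denote positive constants, and $x\lesssim y$ means $|x|\le(\log n)^Cy$. We write $|\cdot|$ for the Euclidean norm of a vector and $A^+$ for the Moore–Penrose inverse. Distances between indices or boxes are in the maximum norm.

Let $B=(B_a)$ be the basis of tensor products of translates of $B^*$, rescaled to the knots and restricted to $[0,1]^q$. These functions are nonnegative and sum to one. Exactly $d=m^q$ of them are active on a box $Q$, and they are linearly independent there. If $\beta_Q$ denotes the active coefficients, then
$$c|\beta_Q|^2\le K\int_Q(B^\top\beta)^2\le C|\beta_Q|^2.\tag{A.1}$$
Under (A1), $K|\mathcal D|\asymp n$, and $|\mathcal N_n|$ is at most polynomial in $n$.

For a cell $z$, with $L_i=L(Z_i,z,\lambda)$, put
$$G=\sum_{Z_i=z}B(X_i)B(X_i)^\top,\qquad y=\sum_{Z_i=z}B(X_i)Y_i,$$
$$\hat W=\sum_{Z_i\ne z}L_iB(X_i)B(X_i)^\top,\qquad\hat w=\sum_{Z_i\ne z}L_iB(X_i)Y_i.$$
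Let $W=E\hat W$ and $w=E\hat w$. The coefficients of (1) and (2) are $\hat\beta=(G+\hat W)^{-1}(y+\hat w)$ and $\tilde\beta=(G+W)^{-1}(y+w)$. By (A.1), the eigenvalues of $W$ lie in $[c\kappa,C\kappa]$.

**LEMMA A.1.** *Let $H$ be a symmetric matrix indexed by a finite subset of $\mathbb Z^q$, with eigenvalues in $[h_0,h_1]\subset(0,\infty)$ and $H_{ab}=0$ when $\operatorname{dist}(a,b)>m$. Then $|(H^{-1})_{ab}|\le h_0^{-1}(1-h_0/h_1)^{\operatorname{dist}(a,b)/m}$.*

*Proof.* In $H^{-1}=h_1^{-1}\sum_{k\ge0}(I-H/h_1)^k$, the terms with $k<\operatorname{dist}(a,b)/m$ have zero $(a,b)$ entry. □

**LEMMA A.2.** *Under (A1)–(A3) there is an event $\mathcal E$, of probability $1-O(n^{-D})$ for every $D$, on which the following hold for all $N$, $z$ and $\lambda$.*

1. *Each box holds at most $\log^2n$ observations of cell $z$.*
2. *$\max_i|Y_i|\lesssim1$ and $\sum_iY_i^2\le Cn$.*
3. *Each entry of $\hat W-W$ and $\hat w-w$ is $\lesssim\kappa c_*^{-1/2}$.*

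*In particular, the eigenvalues of $\hat W$ lie in $[c\kappa,C\kappa]$.*

*Proof.* The first two claims follow from binomial tail bounds, (A3) and Bernstein's inequality.

For nonempty $S\subset\{1,\dots,r\}$, there are $c_S=\prod_{s\in S}(c_s-1)$ cells that differ from $z$ exactly on $S$. Consider the sum of $B_a(X_i)Y_i$, or of $B_a(X_i)B_b(X_i)$, over observations in those cells. The $k$th absolute moments of its terms add up to at most $Cc_S\,k!\,(C\log n)^k$. By Bernstein's inequality, its deviation from its mean is $\lesssim c_S^{1/2}\le Cc_Sc_*^{-1/2}$, except with probability $2e^{-\log^2n}$.

There are polynomially many such sums. Multiply by $\lambda_S=\prod_{s\in S}\lambda_s$, add over $S$, and use $\sum_S\lambda_Sc_S=\kappa$. The eigenvalue bound follows because $\hat W-W$ is banded. □

*Proof of Theorem 1.* Work first on $\mathcal E$, with $\kappa\ge\kappa_0$. The matrices $G+W$ and $G+\hat W$ have smallest eigenvalue at least $c\kappa$ and condition number at most $C\log^2n$. By Lemma A.1, the absolute row sums of their inverses are $\lesssim1/\kappa$. Hence $\|\tilde\beta\|_\infty\lesssim1$, and
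$$\|\hat\beta-\tilde\beta\|_\infty=\|(G+\hat W)^{-1}\{\hat w-w-(\hat W-W)\tilde\beta\}\|_\infty\lesssim c_*^{-1/2}.$$
The same bounds hold after deleting observations from cell $z$. By (A2), ISE and CV therefore differ uniformly by $o(1)$ from their counterparts $F_1$ and $F_2$ for the ridge fit (2).

Deleting observation $j$ changes only the ridge fit of cell $Z_j$. The change in its coefficients is $(G+W)^{-1}B(X_j)$ times the deleted residual. By Lemma A.1, the fit at a distance of $k$ boxes from $X_j$ changes by $\lesssim\exp(-ck/\log^2n)$. This also applies to each leave-one-out fit. Summing over boxes, we find that replacing one observation changes $F_1$ and $F_2$ by $\lesssim1/n$ when both samples lie in $\mathcal E$.

For any sample, $F_1$, $F_2$ and their derivatives in $\lambda$ are bounded by a polynomial in $n$ and $\max_i|Y_i|$, since $W\succeq c\kappa_0I$. The replacement bound thus holds in $L_k$ for every fixed $k$. Burkholder's inequality for the Doob martingale gives $\|F_l-EF_l\|_{L_k}\lesssim n^{-1/2}$. A union bound over $\mathcal N_n$ and a polynomially fine grid of $\lambda$, with $k$ large, shows that $F_l-EF_l=o_p(1)$ uniformly.

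Finally, $EF_1=\mathcal R_n$ and $EF_2=E\sigma^2+E\|\tilde g_{-1}-g\|^2$. By the deletion bound, the last expectation is $\mathcal R_n+o(1)$. □

For the next lemma, rescale the boxes to unit cubes and consider a fit of the form (2) on any rectangle of cubes. Suppose the counts in the cubes are binomial or Poisson with bounded means, and the responses are uniformly sub-Gaussian given the design. Suppose also that the target is bounded and the penalty weight lies in $[c\kappa,C\kappa]$, with $\kappa\ge\kappa_0$. Let $\phi_R(x)$ be the fit at $x$ computed from the data and penalty on the cubes within distance $R$ of the cube of $x$. Let $\phi_\infty(x)$ be the full fit.

**LEMMA A.3.** *Uniformly over these models and over $x$, we have $\|\phi_R(x)\|_{L_4}\le C$ and $\|\phi_R(x)-\phi_\infty(x)\|_{L_4}\le C/R$. The same holds for $B(x)^\top(G+W)^{-1}B(x)$ in place of the fit.*

*Proof.* Except with probability $O(R^{-D})$ for every $D$, each cube within distance $R+1$ has at most $R^{1/2}$ points, with responses bounded by $R$. On this event the normal matrix has condition number $O(R^{1/2})$.

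Extend the coefficients for radius $R$ by zeros. They satisfy the normal equations for radius $R+1$, except at indices at distance at least $R-2m$ from $x$. At those indices the discrepancy is $O(\kappa R^C)$. Lemma A.1 gives $|\phi_{R+1}(x)-\phi_R(x)|\le CR^Ce^{-c\sqrt R}$.

Since $W\succeq c\kappa I$, both fits have eighth moments of polynomial order in $R$. Hölder's inequality handles the exceptional event, and $\|\phi_{R+1}(x)-\phi_R(x)\|_{L_4}\le CR^{-2}$. Now sum over $R$. For the last claim, take $B(x)$ as the right-hand side of the normal equations. □

*Proof of Theorem 2.* The expectations in (3) are integrals over $x$ of three quantities: the mean squared fit to zero responses with target one, the mean squared fit to standard normal noise with target zero, and $E\,B(x)^\top(G+W)^{-1}B(x)$. Replace each by its version of fixed radius $R'$. By Lemma A.3 this costs $O(1/R')$, and all cubes away from the boundary then contribute equally. Hence the limits exist and are within $O(1/R')$ of these single-cube contributions.

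We have $E\mathbf G=\tau I$ and $E\int(\mathbf G1)^2=\tau^2R^q+\tau(R+m-1)^q$. The bounds (4) follow from $1-2x\le(1+x)^{-2}\le1-2x+3x^2$ and $x/(x+\rho)^2\le x/\rho^2$, for $x\ge0$.

Under (A4), subtract $g_0$ from the responses and the target. This leaves $\tilde g-g$ unchanged and makes Lemma A.3 applicable. Fix $R'$, and ignore the vanishing fraction of boxes within distance $R'$ of the boundary.

On a window of radius $R'$ around $x$, the functions $u$, $\bar g_\lambda-g_0$, $\sigma$, $\tau$ and $\rho_\lambda/\kappa$ are constant up to a uniform $o(1)$. Freezing them changes the conditional mean squared error by $o(1)$ times a polynomial in the number of points. The points of cell $z$ in the window are within $o(1)$, in total variation, of a Poisson process of intensity $\tau(x,z)$. Since the moments are bounded, we may pass to the frozen Poisson model.

Constants are splines, so in that model the mean squared error averaged over the central box is $(g-\bar g_\lambda)^2b+\sigma^2v+O(1/R')$. Average over boxes and cells, and let $n\to\infty$ and then $R'\to\infty$. □

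**LEMMA A.4.** *Under (A1)–(A3), for each $T<\infty$ there is $\kappa_0>0$ such that the following holds with probability tending to one. For all $N\in\mathcal N_n$ and $\kappa(\lambda)\le\kappa_0$, every minimizer in (1) has $\mathrm{ISE}\ge T$, and $\mathrm{CV}\ge T$ if $\lambda\neq0$.*

*Proof.* Work on $\mathcal E$ with $\kappa\le1$. Call a pair $(Q,z)$ *$k$-isolated* if cell $z$ has exactly $k$ observations in the boxes within distance $m-1$ of $Q$, and all of them lie in $Q$. For such a pair, let $A$ be the $k\times d$ matrix of active B-splines at these points. Let $Y_Q$ be their responses and $e=Y_Q-A\hat\beta_Q$ their residuals.

The normal equation for an active index $a$ reads
$$(A^\top e)_a=-\sum_{Z_i\ne z}L_iB_a(X_i)\{Y_i-\hat g(X_i,z)\}.$$
Apply the Cauchy–Schwarz inequality with $\hat W_{aa}\le C\kappa$, and sum over isolated pairs. Comparing the criterion (1) with its value at $\phi=0$ gives
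$$\sum_{(Q,z)}|A^\top e|^2\le C\kappa\sum_z\sum_iL(Z_i,z,\lambda)Y_i^2\le C\kappa n.\tag{A.2}$$

When $k=d$, we claim that
$$\int_{[0,1]^{qd}}\|A^{-1}\|^2=\infty,\tag{A.3}$$
where the integral is over the rescaled positions of the points. The determinant is a nonzero polynomial, and it changes sign when two points are swapped. So there is an open family of parallel segments, each containing a zero of the determinant. The least singular value is Lipschitz. Its inverse square is therefore not integrable along any of these segments, and Fubini's theorem gives (A.3).

Fix $\eta\in(0,1)$, and keep only the pairs for which $A$ has rank $d$ and $\|A^+\|\le1/\eta$. For these, $\hat\beta_Q=A^+Y_Q-(A^\top A)^{-1}A^\top e$. From $\mathrm{ISE}\ge\|\hat g\|^2/2-\|g\|^2$, (A.1) and (A.2),
$$\mathrm{ISE}\ge\frac cn\sum_{d\text{-isolated}}|A^{-1}Y_Q|^2-C-C\kappa\eta^{-4}.\tag{A.4}$$

Now take $k=d+1$ and $\lambda\ne0$. The leave-one-out residual of observation $i$ is $e_i/(1-H_i)$, where
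$$H_i=\max_\beta\{2B(X_i)^\top\beta-\beta^\top(G+\hat W)\beta\}<1.$$
Restricting $\beta$ to the active coordinates gives $H_i\ge h_i-C\kappa\eta^{-2}$, with $h_i=(AA^+)_{ii}$. Put $e^\circ=(I-AA^+)Y_Q$, so that $|e-e^\circ|\le|A^\top e|/\eta$. If $C\kappa\le\eta^3$, it follows that
$$\mathrm{CV}\ge\frac1{2n}\sum_{(d+1)\text{-isolated}}\ \sum_i\frac{(e_i^\circ)^2}{(1-h_i+\eta)^2}-C\kappa\eta^{-4}.\tag{A.5}$$

The sums in (A.4) and (A.5) do not involve $\lambda$. Replacing one observation changes each by at most $C_\eta$ times the largest squared response. By Burkholder's inequality, they equal their means up to $o_p(n)$, uniformly in $N$.

Given the design, $|A^{-1}Y_Q|^2$ has mean at least $\sigma_-^2\|A^{-1}\|^2$, and $(e_i^\circ)^2$ has mean at least $\sigma_-^2(1-h_i)$. By (A1), isolated configurations have density bounded below. So the means of the two sums, divided by $n$, are at least
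$$c\int_{\|A^+\|\le1/\eta}\|A^{-1}\|^2\qquad\text{and}\qquad c\int_{\|A^+\|\le1/\eta}\frac{1-h_{d+1}}{(1-h_{d+1}+\eta)^2}.$$

As $\eta\downarrow0$, the first integral diverges by (A.3). The second increases to $\int(1+|A_0^{-\top}a|^2)$, where $A_0$ consists of the first $d$ rows and $a^\top$ is the last row. Integrating over the last point and using (A.1) bounds this below by $c\int\|A_0^{-1}\|^2=\infty$. Choose $\eta$ first and then $\kappa_0$. □

*Proof of Theorem 3.* At $\lambda=(1,\dots,1)$, the proof of Theorem 1 gives $\|\hat\beta-W^{-1}w\|_\infty=o(1)$ on $\mathcal E$. The spline $B^\top W^{-1}w$ is a weighted projection of $\bar g_\lambda(\cdot,z)$, whose squared norm is at most $CEg^2$. Thus ISE at this $\lambda$ is bounded by a constant with probability tending to one. By Theorem 1, so are $\mathcal R_n$ and CV.

Apply Lemma A.4 with a larger constant $T$. Both minimizations may then be restricted to the compact set $\kappa\ge\kappa_0$, where the criteria are continuous and Theorem 1 applies. The last claim is Lemma A.4 at $\lambda=0$. □

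*Proof of Corollary 1.* Here $\bar g_\lambda(x,z)=E(Y|X=x)+O(1/c_1)$ and $\kappa=(c_1-1)\lambda$. Let $V_n=E\{g-E(Y|X)\}^2$, which is bounded away from zero and infinity. Theorem 2 gives
$$V_n-C/\kappa-o(1)\le\mathcal R_n\le V_n-c/\kappa+C/\kappa^2+o(1).$$
Pooling therefore has risk $V_n+o(1)$. A large fixed $\kappa$ improves on this by a fixed amount, and all sufficiently large $\kappa$ improve by less than half that amount. Now apply Theorems 1 and 3. □

*Proof of Theorem 4.* Assumption (A2) holds because $c_1K\asymp n$ and $c_1/K\to\infty$. Assumption (A3) holds uniformly on $\mathcal F(\Delta)$. Give $\mathcal G_N$ the inner product $K\int\phi\psi$. The between-cell covariance operator is then at most $\Delta^2I$, and $g_z-\bar g_\lambda(\cdot,z)=(g_z-g_\bullet)c_1/(c_1-1)$.

Choose $\lambda$ so that $\rho_\lambda=\rho=\sigma^2/\Delta^2$. The $\mathbf G_z$ are identically distributed, so
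$$\mathcal R_n\le\{1+o(1)\}K^{-1}E\operatorname{tr}\{(\Delta^2\rho^2+\sigma^2\mathbf G_0)(\mathbf G_0+\rho)^{-2}\}=\mathcal M_n(\Delta)+o(1).$$
Theorems 1 and 3 hold along every sequence in $\mathcal F(\Delta)$. This proves part 1.

For part 2, fix $\Delta'<\Delta$ and give the $g_z$ independent $N(0,\Delta'^2)$ coordinates in an orthonormal basis. Their sample covariance has norm $\Delta'^2+o_p(1)$, since $c_1/K\to\infty$. Their $O(n)$ B-spline coefficients are Gaussian with bounded variances, and $\int g_\bullet^2=o_p(1)$. Hence $g\in\mathcal F(\Delta)$ with probability tending to one.

Under the posterior, the $g_z$ are independent and Gaussian with covariances $\sigma^2(\mathbf G_z+\sigma^2/\Delta'^2)^{-1}$. By Anderson's inequality, a ball of given radius has the largest posterior mass when centered at the posterior mean. The loss of any estimator is thus stochastically at least that of the posterior mean.

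Given the design, the latter loss has variance $O(1/n)$ and mean
$$\sigma^2(c_1K)^{-1}\sum_z\operatorname{tr}(\mathbf G_z+\sigma^2/\Delta'^2)^{-1}.$$
Replacing an observation changes at most two traces, each by $O(1)$. By the Efron–Stein inequality, the loss is $\mathcal M_n(\Delta')+o_p(1)$. The functions $\mathcal M_n$ are uniformly Lipschitz near $\Delta$, so letting $\Delta'\uparrow\Delta$ proves part 2.

For part 3, add to all cells a common spline with independent $N(0,\Delta_0^2)$ coordinates, where $\Delta_0^2=m^{-q}/2$. Since $K\to\infty$, we still have $g\in\mathcal F(\Delta)$ with probability tending to one. Choose $\Delta'$ so that $\Delta_1^2=\Delta'^2+\Delta_0^2>\Delta^2$.

Apply the preceding argument to a single cell and its own data; the variances are now $O(1/K)$. The loss in that cell exceeds $\mathcal M_n(\Delta_1)-\epsilon$ with probability tending to one, uniformly in $z$. By Markov's inequality this holds in all but an $o_p(1)$ fraction of cells. Jensen's inequality gives
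$$K^{-1}E\operatorname{tr}(\mathbf G_0+\rho)^{-j}\ge(\tau+\rho)^{-j},\qquad j=1,2,\quad\rho>0.$$
The case $j=2$, integrated over $\rho$, shows that $\mathcal M_n(\Delta_1)-\mathcal M_n(\Delta)\ge c$. This proves part 3.

The case $j=1$ bounds $\mathcal M_n$ below. Its expression through $\mu$ follows from Lemma A.3, as in the proof of Theorem 2. □

From now on $q=1$ and the knots are rescaled to the integers. A *collocation matrix* has entries $B^*(t-j)$, with rows indexed by distinct noninteger points $t$ and columns by integers $j$.

We use the Schoenberg–Whitney theorem in the form given by de Boor (1976): a square collocation matrix, with rows and columns in increasing order, is invertible if and only if its diagonal has no zero. If two rows are matched to two columns in reverse order through nonzero entries, the entries obtained by uncrossing are also nonzero. Consequently,

**(SW)** *the rank of a collocation matrix is the size of the largest matching of rows to columns through nonzero entries.*

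**LEMMA A.5.** *Let $0\le\alpha<1/(m-1)$. Let $M$ be an $\ell\times\ell$ collocation matrix whose points are independent and uniform on prescribed unit knot intervals. If $\det M$ is not identically zero, then $E\|M^{-1}\|^\alpha\le C_\alpha^\ell$.*

*Proof.* The rows have norm at most one, so Hadamard's inequality gives $\|M^{-1}\|\le\ell/|\det M|$. The determinant is a polynomial of degree at most $m-1$ in the fractional part of each point. Its coefficients are integer multiples of $\{(m-1)!\}^{-\ell}$.

If a univariate polynomial $P$ of degree at most $m-1$ has a coefficient $p\ne0$, then $\int_0^1|P|^{-\alpha}\le C_\alpha|p|^{-\alpha}$. To see this, write $P(u)=p_0\prod_j(u-\zeta_j)/\max(1,|\zeta_j|)$, where $|p_0|\ge2^{1-m}|p|$. The modulus of each factor, raised to the power $-\alpha(m-1)$, has a uniformly bounded integral, and Hölder's inequality applies.

Choose a monomial of $\det M$ with nonzero coefficient, and apply this bound to one variable at a time. □

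**LEMMA A.6.** *The function $\Psi_m$ is finite and convex on $[0,1/(m-1))$, has $\Psi_m(0)<1$, and tends to infinity at the right endpoint. With $\chi=\pi\alpha/\sin\pi\alpha$,*
$$\log\chi\le\Psi_2(\alpha)\le\max\{\Psi_2(0),\log\chi\}.$$

*Proof.* Convexity follows from Hölder's inequality. The set $T_\ell$ meets at most $m^\ell$ unit cubes, so Lemma A.5 gives $I_\ell(\alpha)\le C_\alpha^\ell$.

A unit-rate Poisson process on $(0,\ell+m-1)$ lies in $T_\ell$ with probability $e^{-(\ell+m-1)}I_\ell(0)$. This event requires at least $\ell/m$ disjoint intervals of length $m$ to be occupied. Hence $\Psi_m(0)\le1+m^{-1}\log(1-e^{-m})<1$.

For a lower bound, take $t_i=i+u_i$ with $u_i\in(0,1)$. Then $M$ is triangular, with diagonal $u_i^{m-1}/(m-1)!$. Let $P(u)$ be the minor that omits the first row and the last column. Since $P(0)=\{(m-1)!\}^{1-\ell}$,
$$\|M^{-1}\|\ge|P(u)/P(0)|\prod_iu_i^{1-m}.$$
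Put $\gamma=1-(m-1)\alpha$, and let the $u_i$ be independent with density $\gamma u^{\gamma-1}\le1/u$. For every complex $\zeta\ne0$,
$$E\log|1-u_i/\zeta|\ge\int_0^2\log|1-t|\,\frac{dt}t>-\infty .$$
Factoring $P$ in one variable at a time gives $E\log|P(u)/P(0)|\ge-C\ell$, with $C$ independent of $\alpha$. By Jensen's inequality, $I_\ell(\alpha)\ge(e^{-C}/\gamma)^\ell$. Thus $\Psi_m$ is finite and diverges as $\gamma\downarrow0$.

Now let $m=2$. Row $i$ has a diagonal entry $w_i\in(0,1)$ and at most one other entry, $1-w_i$, which points to column $i-1$ or $i+1$. Solve $M\beta=y$ by following these pointers. A path moves in one direction until it leaves the index range or reaches two points in the same knot interval. Those two points form a block with determinant $t_{k+1}-t_k$.

Each absolute row sum of $M^{-1}$ is therefore bounded by a sum of at most $\ell$ terms. Each term is a product of ratios $(1-w_i)/w_i$ along a run of equally directed pointers, times a last factor $1/w_k$ or $2/(t_{k+1}-t_k)$.

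Raise to the power $\alpha<1$ and integrate term by term. Each ratio contributes $\int_0^1\{(1-w)/w\}^\alpha dw=\chi$, and the last factor contributes a constant. The $\ell_1$ points to the left and the $\ell_2$ points to the right contribute at most $I_{\ell_1}(0)I_{\ell_2}(0)$. There are polynomially many runs, which gives the upper bound. For the lower bound, let all pointers point left and take the corner entry of $M^{-1}$. □

The last two lemmas assume the conditions of Theorem 5. Put $\tau_n=n/(N|\mathcal D|)$. On a region covering at most half of the design space, the law of the design has a bounded density with respect to the Poisson law of intensity $\tau_n$. On a region covering a vanishing fraction, the two laws differ by $o(1)$ in total variation. Both facts follow by comparing binomial and Poisson counts.

**LEMMA A.7.** *For $0<\alpha<\alpha_m(\tau)$ and $\delta>0$, the minimum-norm frequency estimator has $\mathrm{ISE}=O_p(n^{2/\alpha-1+5\delta})$.*

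*Proof.* We cut each design matrix into short pieces and show that every piece is nearly square.

*Step 1: cuts.* Let $\Lambda=\lceil\log^2n\rceil$. In a given cell, take an open interval $U$ with integer endpoints and length at most $\Lambda$. Use the points in $U$ as rows.

- Call $U$ a *determined cut* if the matrix formed with all B-splines meeting $U$ has full column rank.
- Call $U$ a *free cut* if its length is at least $m$ and the matrix formed with all B-splines supported in $U$ has full row rank.

A cut is *good* if its matrix $A$ has $\|A^+\|\le n^\delta$, and *bad* otherwise. An empty interval of length $m$, called a *gap*, is a good free cut.

*Step 2: bad cuts are sparse.* Consider an interval of length $\ell$ under the Poisson law. It contains no gap with probability at most $Ce^{-c\ell}$. Given the counts in its unit intervals, (SW) identifies a largest invertible submatrix $M$ of $A$, and $\|A^+\|\le\|M^{-1}\|$. Lemma A.5 with exponent $1/m$ gives $P(\|A^+\|>n^\delta)\le C^\ell n^{-\delta/m}$.

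A weighted geometric mean of these two bounds shows that the interval is a bad cut without a gap with probability at most $Cn^{-c\delta}$, uniformly in $\ell$. Disjoint intervals are independent. So there is a constant $k=k(\delta)$ for which the following hold in all cells, with probability tending to one:

- no subinterval of $(0,N)$ of length at most $\Lambda$ contains $k$ disjoint bad cuts without gaps;
- every subinterval of length $\Lambda$ contains $3m$ consecutive empty unit intervals;
- all responses, and all counts in unit intervals, are $\lesssim1$.

Work on this event.

*Step 3: reduction to pieces.* In each cell, take a maximal family of good cuts in $(-m,N+m)$ that are at mutual distance at least $m$ and include the gaps $(-m,0)$ and $(N,N+m)$. Call the intervals between consecutive members *pieces*. By maximality, each piece has length less than $\Lambda$.

The matrix $A_J$ of a piece $J$ has the points of $J$ as rows. Its columns are the B-splines that meet $J$ and meet no determined cut of the family. They form one of four ranges of consecutive indices, and their number differs from the length of $J$ by less than $m$. Different pieces share no columns.

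The design matrix splits at gaps into blocks with $\lesssim1$ rows, so every fitted value is $\lesssim1$. We reproduce the fitted values in three stages.

1. Solve for the columns of each determined cut. The solution is unique and is $\lesssim n^\delta$.
2. Take the minimum-norm solution on each piece. The system is consistent, because the first stage agrees with every least squares solution and the columns of free cuts vanish on pieces.
3. Solve for the columns of each free cut. This is possible by full row rank, and costs a further factor $\lesssim n^\delta$.

The minimum-norm coefficients have no larger norm than these. By (A.1), summing over the pieces of all cells,
$$\mathrm{ISE}\lesssim n^{4\delta-1}\Big(n+\sum_J\|A_J^+\|^2\Big).\tag{A.6}$$

*Step 4: pieces are nearly square.* Let $J^\circ$ be $J$ with length $m$ removed from each end. By maximality, $J^\circ$ contains no good cut. All cuts in it are thus bad and without gaps, so no $k$ of them are disjoint. A greedy choice marks fewer than $k$ unit intervals such that every cut in $J^\circ$ contains a marked interval.

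Take a minimal dependent set of $p$ columns supported in $J^\circ$. By (SW) and Hall's marriage theorem, their supports contain exactly $p-1$ points, and the submatrix has rank $p-1$. By minimality, the union of the supports is an interval. That interval is a free cut, so one of the columns meets a marked interval. Removing the columns that meet marked intervals or are not supported in $J^\circ$ therefore leaves independent columns. Hence $A_J$ has nullity at most a constant $k'$.

In the same way, a minimal dependent set of $p$ rows in $J^\circ$ involves exactly $p-1$ columns, which are consecutive, and has full column rank. The smallest integer interval containing these points is a determined cut. So one of the points lies within distance $m$ of a marked interval.

After enlarging $k'$, there is thus a union $F$ of at most $k'$ unit intervals of $J$ such that the rows outside $F$ are independent. Extend them to a basis of the row space. This deletes only points of $F$, preserves the nullity, and cannot decrease $\|A_J^+\|$.

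*Step 5: moments.* Fix an interval $J$, one of its four column ranges, with $\ell$ columns, and a set $F$ as above. For a point set in $J$ with matrix $A$, let $\Phi=\|A^+\|^\alpha$ if $A$ has full row rank and nullity at most $k'$. Otherwise let $\Phi=0$. For a Poisson process $\Pi$ on $J$, the Mecke formula gives
$$E\sum_{D\subset\Pi\cap F}\Phi(\Pi\setminus D)=e^{\tau_n|F|}E\Phi(\Pi)=e^{\tau_n(|F|-|J|)}\sum_{p=(\ell-k')_+}^{\ell}\tau_n^p\int_{t_1<\dots<t_p}\Phi .$$

Given $p$ points with $\Phi>0$, match them to $p$ columns. For each unmatched column $j$, add a point anywhere in $(j,j+1)$. The added points range over a set of volume one. By (SW), the resulting square matrix $M$ is almost surely invertible. It contains the rows of $A$, so $\|M^{-1}\|\ge\|A^+\|$. Hence $\int\Phi\le\binom\ell pI_\ell(\alpha)$.

The expectation above is therefore at most $C\ell^{k'}(\tau_ne^{-\tau_n})^\ell I_\ell(\alpha)$. This is bounded in $\ell$ for large $n$, because $\Psi_m(\alpha)<\tau-\log\tau$.

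The number of choices of cell, $J$, range and $F$ is $\lesssim n$. By Step 4 and Markov's inequality, $\sum_J\|A_J^+\|^\alpha=O_p(n\log^Cn)$. Since $\sum_J\|A_J^+\|^2\le(\sum_J\|A_J^+\|^\alpha)^{2/\alpha}$, the lemma follows from (A.6). □

**LEMMA A.8.** *Let $\alpha_m(\tau)<\alpha<1/(m-1)$. Along a subsequence of $n$, with probability at least $c$, every version of the frequency estimator has $\mathrm{ISE}\ge cn^{2/\alpha-1}$.*

*Proof.* Put $\theta=\tau e^{-\tau}$. For some $\gamma>0$ and infinitely many $\ell$, we have $\theta^\ell I_\ell(\alpha)\ge e^{3\gamma\ell}$. The region $\|M^{-1}\|<e^{\gamma\ell}$ contributes a negligible share, because $\theta^\ell I_\ell(0)\le C$. So does the region $\|M^{-1}\|>e^{T\ell}$ for a large constant $T$, by Lemma A.5 with a slightly larger exponent. Splitting the rest dyadically gives $x_\ell\in[e^{\gamma\ell},e^{T\ell}]$ with
$$\theta^\ell\operatorname{vol}\{t\in T_\ell:\|M(t)^{-1}\|\ge x_\ell\}\ge e^{2\gamma\ell}x_\ell^{-\alpha}.$$
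Take $n=\lceil x_\ell^\alpha\rceil$, so that $\ell\asymp\log n$.

Call an integer translate of the window $(-1,\ell+m)$ *unstable* if two conditions hold. First, each of its two end unit intervals holds at least $m$ points. Second, its remaining points form an element of $T_\ell$ with $\|M^{-1}\|\ge x_\ell$. Under the Poisson law this has probability at least $ce^{\gamma\ell}/n\ge n^{c-1}$.

Since $N/\log n\to\infty$, we can place $\lfloor n/\log^2n\rfloor$ disjoint windows in the cells. They cover a vanishing fraction of the design space. With probability tending to one, at least one of them is unstable; take the first.

The $\ell$ columns of $M$ vanish at all observations other than the $\ell$ central points. The fit therefore interpolates those points, and the other fitted values do not depend on the central responses $Y_0$. The fitted values in the end intervals determine all other coefficients that are active at the central points. So, in every version of the estimator, the $\ell$ central coefficients are $M^{-1}(Y_0-\xi)$, where $\xi$ does not depend on $Y_0$.

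Their norm is at least $x_\ell|\nu^\top(Y_0-\xi)|$, for a unit singular vector $\nu$ determined by the design. Condition on the design and the other responses. By (A3) and the Paley–Zygmund inequality, $|\nu^\top(Y_0-\xi)|\ge c$ with probability at least $c$. On that event, (A.1) gives $\mathrm{ISE}\ge cx_\ell^2/n-C$. □

*Proof of Theorem 5.* We have $\tau-\log\tau\ge1>\Psi_m(0)$. By Lemma A.6, the convex function $\Psi_m$ crosses this level exactly once, and the crossing point increases strictly with the level. For $m=2$, the same lemma shows that the root satisfies $\log\chi=\tau-\log\tau$. Parts 1 and 2 follow from Lemmas A.7 and A.8, with $\alpha$ close to $\alpha_m(\tau)$ and $\delta$ small. □
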